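# Random Rationalizability: A Simpler Proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper gives short, self-contained proofs of the two main theorems of Shannon (2024). Both concern estimating a compact set $M\subseteq\mathbf R^N$ with positive reach from iid noisy observations. The first gives almost sure convergence in Hausdorff distance at the rate $(\log n/n)^{1/N}$. It assumes that $M$ has empty interior and that the sampling distribution is supported on a neighborhood of $M$ of radius below the reach, where it dominates a multiple of Lebesgue measure on small balls. The second recovers the homology of $M$ with high probability when the distribution is suitably concentrated near $M$. The proofs use one fixed point, one concave function, and union bounds. They require no results on boundary estimation and no prior theory of sets with positive reach.

## 1 Introduction

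A revealed preference test asks whether data lie in a set permitted by a theory, such as the graph of a demand function or of an equilibrium correspondence. When observations contain errors, the question becomes what they reveal about this set. Shannon (2024) gives two answers for compact models $M\subseteq\mathbf R^N$ with positive reach, meaning that every point close enough to $M$ has a unique nearest point in $M$. If $M$ has empty interior and iid observations fill out a small neighborhood of $M$ in a regular way, then $M$ can be estimated in Hausdorff distance (Theorem 3 there). If the observations are instead suitably concentrated near $M$, then its homology can be estimated (Theorem 4 there).

This paper gives simpler proofs of both theorems, for the same estimators and with no added assumptions. The first theorem is obtained for a larger range of the tuning constant. The second is obtained with a sample size of order $\log\frac1\delta$ at confidence level $1-\delta$.

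Both proofs start from the fact that the segment from a nearest point of $M$ can be continued outward up to the reach. This fact is proved here by a single fixed point argument. For the first theorem, it shows that in any set squeezed between two small neighborhoods of $M$, distance to the boundary and distance to $M$ have nearly constant sum. For the second, a concavity argument shows that an outward segment that has left the estimator cannot return to it.

The first estimator is due to Genovese, Perone-Pacifico, Verdinelli, and Wasserman (2012), who prove the corresponding error bound for planar curves. They and Shannon verify that the support of the data is standard and partly expandable, and then apply boundary estimation theorems of Cuevas and Rodríguez-Casal (2004). Aaron, Cholaquidis, and Cuevas (2017) use similar tools to estimate the noise level. The proof here omits all of these steps. It covers only the points that lie at least one smoothing radius inside the support, so the sampling argument involves only whole Euclidean balls. The closing lines, which convert an estimate of distances to the boundary into the error bound, follow Genovese et al.

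The second theorem descends from Niyogi, Smale, and Weinberger (2008, 2011). Its geometric core, Lemma 3 below, is Theorem 2.8 of Bürgisser, Cucker, and Lairez (2018). Their proof, like Shannon's, uses a case distinction, seven points, and an angle comparison. The shortest earlier proof known to us is that of Attali et al. (2024, Theorem 3), who also give a variant in an appendix. That proof finds the first point at which a segment reenters a ball, confines the center of the ball to a half-space with a ball removed, and computes the distance from this region to the segment. These proofs all import the continuation of segments from Federer (1959). We keep their retraction and their outer point on the segment, and replace the rest of the construction by evaluating one concave function at two points.

The individual tools are classical. The fixed point map comes from Vlasov's (1961) work on Chebyshev sets; see also Vlasov (1973). Semiconcavity of squared distance functions is a familiar tool in geometric inference, for example in Chazal, Cohen-Steiner, and Lieutier (2009). The covering argument is the usual one in set estimation, and the analysis of data cleaning follows Niyogi, Smale, and Weinberger (2011); see Kerber and Razanaparany (2026) for a recent use. The contribution here is the shorter route to the two theorems.

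Section 2 fixes notation. Section 3 contains all of the geometry. Section 4 defines the estimators and proves the theorems, and Section 5 gives an illustration. The appendix proves two sampling lemmas and shows how the fixed point theorem can be avoided.

## 2 Preliminaries

Throughout, the model $M\subseteq\mathbf R^N$ is nonempty and compact. The observations $X_1,X_2,\ldots$ are iid with Borel distribution $\mu$, and $\mathcal O_n:=\{X_1,\ldots,X_n\}$ with $n\ge2$.

Write $B_r(x)$ for the open Euclidean ball, $[x,y]$ for the segment joining $x$ and $y$, and $\lambda$ for Lebesgue measure. Set $\omega:=\lambda(B_1(0))$. For a nonempty set $A$, let
$$d(x,A):=\inf_{a\in A}\|x-a\|\qquad\text{and}\qquad\mathcal N_r(A):=\{x:d(x,A)<r\}.$$
The Hausdorff distance between nonempty compact sets is
$$d_H(A,B):=\max\Big\{\max_{a\in A}d(a,B),\ \max_{b\in B}d(b,A)\Big\}.$$
By the triangle inequality,
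$$|d(x,A)-d(x,B)|\le d_H(A,B)\qquad\text{for all }x.\tag{1}$$

A set $U\supseteq M$ *deformation retracts to* $M$ if there is a continuous $g:U\times[0,1]\to U$ with $g(x,0)=x$ and $g(x,1)\in M$ for all $x\in U$, and $g(x,t)=x$ for all $x\in M$ and all $t$. In that case $U$ and $M$ have isomorphic homology groups in every degree (Hatcher 2002, Section 2.1), written $H(U)=H(M)$.

We use three other textbook results.

- *Brouwer's theorem:* a continuous map of a closed Euclidean ball into itself has a fixed point.
- *The Borel–Cantelli lemma:* if a sequence of events has summable probabilities, then with probability one only finitely many occur.
- *Hoeffding's (1963) inequality:* for $t>0$, an average of $\ell$ iid $\{0,1\}$-valued variables exceeds its mean by $t$ or more with probability at most $e^{-2\ell t^2}$. The same bound holds for falling short by $t$ or more.

## 3 Reach

The *reach* of $M$ is the supremum of all $\tau\ge0$ such that every $x$ with $d(x,M)<\tau$ has a unique nearest point $\pi(x)$ in $M$. It may be infinite. The map $\pi$ is continuous on $\{x:d(x,M)<\operatorname{reach}(M)\}$. Indeed, if $x_k\to x$ in this set, every limit point of $\pi(x_k)$ is a nearest point to $x$, so compactness of $M$ gives $\pi(x_k)\to\pi(x)$.

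The first lemma is the continuation property. It is a form of Federer (1959, Theorem 4.8(6)), proved here from the definition.

**Lemma 1.** *Let $0<d(x,M)\le R<\operatorname{reach}(M)$. Then there is a point $z$ with*
$$d(z,M)=R,\qquad\|z-x\|=R-d(x,M),\qquad x\in[\pi(x),z].$$

*Proof.* Let $t:=R-d(x,M)$ and $D:=\{v:\|v-x\|\le t\}$. Each $v\in D$ has $d(v,M)\le R$, and $\pi(v)\ne x$ because $x\notin M$. Thus
$$v\mapsto x+t\,\frac{x-\pi(v)}{\|x-\pi(v)\|}$$
is a continuous map of $D$ into itself. Let $z$ be a fixed point. Then $\|z-x\|=t$ and $x\in[\pi(z),z]$, so
$$R\ge d(z,M)=t+\|x-\pi(z)\|\ge t+d(x,M)=R.$$
Equality holds throughout, which gives $d(z,M)=R$ and $\pi(z)=\pi(x)$. $\square$

The next lemma is the geometry needed for estimation in Hausdorff distance. It assumes no regularity of the boundary of $T$.

**Lemma 2.** *Let $M$ have empty interior, $0<h<\varepsilon$, and $\varepsilon+h<\operatorname{reach}(M)$. Suppose $T$ is compact and*
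$$\{x:d(x,M)\le\varepsilon-h\}\subseteq T\subseteq\{x:d(x,M)\le\varepsilon+h\}.\tag{2}$$
*Then*
$$\varepsilon-h\le d(x,\partial T)+d(x,M)\le\varepsilon+h\qquad\text{for all }x\in T.$$

*Proof.* For $x\in T$, $d(x,\partial T)=d(x,\mathbf R^N\setminus T)$. Every $v\notin T$ satisfies $\varepsilon-h<d(v,M)\le\|v-x\|+d(x,M)$, which gives the lower bound.

For the upper bound, let $x\in T\setminus M$ and $\varepsilon+h<R<\operatorname{reach}(M)$. The point $z$ of Lemma 1 lies outside $T$, so $d(x,\partial T)\le R-d(x,M)$. Now let $R\downarrow\varepsilon+h$. The bound extends to $x\in M$ by continuity, because $M$ has empty interior and $T$ is a neighborhood of $M$. $\square$

The last lemma is the geometry needed for estimating homology.

**Lemma 3.** *Let $0<\varepsilon<\frac12\operatorname{reach}(M)$, and let $P$ be a nonempty finite set with $d_H(P,M)\le\varepsilon/3$. Then $U:=\bigcup_{p\in P}B_\varepsilon(p)$ deformation retracts to $M$.*

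*Proof.* Since $M\subseteq U\subseteq\mathcal N_{2\varepsilon}(M)$, the map $g(x,t):=(1-t)x+t\pi(x)$ is continuous on $U\times[0,1]$ and fixes $M$. It remains to show that $[\pi(x),x]\subseteq U$ for each $x\in U\setminus M$.

Suppose instead that some $w\in[\pi(x),x]$ has $d(w,P)\ge\varepsilon$. Take $z$ from Lemma 1 with $R=2\varepsilon$, so that $x\in[w,z]$. By (1), $d(w,M)\ge\frac23\varepsilon$ and $d(z,P)\ge\frac53\varepsilon$. Hence $\|z-w\|=2\varepsilon-\|w-\pi(x)\|\le\frac43\varepsilon$. The function
$$f(v):=d(v,P)^2-\|v-w\|^2=\min_{p\in P}\big\{\|p-w\|^2-2(v-w)\cdot(p-w)\big\}$$
is a minimum of affine functions, so it is concave. Moreover,
$$f(w)\ge\varepsilon^2\qquad\text{and}\qquad f(z)\ge\big(\tfrac53\varepsilon\big)^2-\big(\tfrac43\varepsilon\big)^2=\varepsilon^2.$$
Thus $d(x,P)^2\ge f(x)\ge\varepsilon^2$, contradicting $x\in U$. $\square$

**Remark:** The brevity of this proof does not depend on the particular constants. Suppose $\alpha>0$, $0\le\sigma\le R<\operatorname{reach}(M)$, $\mathcal N_\alpha(M)\subseteq U$, and $d(p,M)\le\sigma$ for all $p\in P$. Suppose also that
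$$\varepsilon^2\le(R-\sigma)^2-(R-\alpha)^2.$$
Then $U\subseteq\mathcal N_R(M)$. The estimates in the proof become $d(w,M)\ge\alpha$, $d(z,P)\ge R-\sigma$, and $\|z-w\|\le R-\alpha$, and the same conclusion follows. This is the inequality from which Attali et al. (2024) derive their tight sampling bounds. They use closed balls and also allow $R=\operatorname{reach}(M)$.

## 4 Random Rationalizability

This section takes the two noise models in turn. The definitions and estimators are those of Shannon (2024).

The first estimator selects the deepest points of the Devroye and Wise (1980) estimator of the support. Given $\varepsilon_n>0$, set
$$\hat S_{\varepsilon_n}:=\bigcup_{i=1}^n\overline{B_{\varepsilon_n}(X_i)},\qquad\hat r_{\varepsilon_n}:=\max_{x\in\hat S_{\varepsilon_n}}d(x,\partial\hat S_{\varepsilon_n}),$$
$$\hat M_{\varepsilon_n}:=\{x\in\hat S_{\varepsilon_n}:d(x,\partial\hat S_{\varepsilon_n})\ge\hat r_{\varepsilon_n}-2\varepsilon_n\}.$$

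**Definition 1.** For $\varepsilon>0$, the data are *$\varepsilon$-iid rationalizable for $M$* if $\mu$ has support $S:=\overline{\mathcal N_\varepsilon(M)}$ and there are $\delta_0,\gamma>0$ such that
$$\mu(B_t(x)\cap S)\ge\delta_0\,\lambda(B_t(x)\cap S)\qquad\text{for all }x\in S\text{ and }0<t\le\gamma.$$
In this case set $c(\mu,S):=2\big(\frac{2}{\delta_0\omega}\big)^{1/N}$.

**Theorem 1.** *Let $M$ be compact with empty interior and positive reach. Suppose the data are $\varepsilon$-iid rationalizable for $M$, where $\varepsilon<\operatorname{reach}(M)$. Let $\varepsilon_n:=c\,(\frac{\log n}{n})^{1/N}$ with $c>\frac12c(\mu,S)$. Then with probability one, for all sufficiently large $n$,*
$$M\subseteq\hat M_{\varepsilon_n}\qquad\text{and}\qquad d_H(\hat M_{\varepsilon_n},M)\le4\varepsilon_n.$$
*In particular, $d_H(\hat M_{\varepsilon_n},M)=O\big((\frac{\log n}{n})^{1/N}\big)$ with probability one.*

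**Remark:** This contains Theorem 3 of Shannon (2024), which requires $c>c(\mu,S)$. The extra factor of two there accounts for balls that meet the boundary of $S$, and such balls play no role here.

The only probabilistic step is the following lemma, proved in the appendix.

**Lemma 4.** *Under the assumptions of Theorem 1, with probability one, (2) holds with $T=\hat S_{\varepsilon_n}$ and $h=\varepsilon_n$ for all sufficiently large $n$.*

*Proof of Theorem 1:* Write $h:=\varepsilon_n$ and $T:=\hat S_{\varepsilon_n}$. Since $h\to0$, Lemma 4 shows that with probability one, Lemma 2 applies for all large $n$. It gives $d(\cdot,\partial T)\le\varepsilon+h$ on $T$ and $d(\cdot,\partial T)\ge\varepsilon-h$ on $M\subseteq T$. Hence $|\hat r_{\varepsilon_n}-\varepsilon|\le h$.

If $x\in M$, then $d(x,\partial T)\ge\varepsilon-h\ge\hat r_{\varepsilon_n}-2h$, so $x\in\hat M_{\varepsilon_n}$. If $x\in\hat M_{\varepsilon_n}$, then by Lemma 2,
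$$d(x,M)\le\varepsilon+h-d(x,\partial T)\le\varepsilon+3h-\hat r_{\varepsilon_n}\le4h.\qquad\square$$

The second noise model allows observations arbitrarily far from $M$, and allows $M$ to have interior points.

**Definition 2.** The data are *iid rationalizable for $M$* if there are $0<s<\frac1{12}\operatorname{reach}(M)$ and $r>0$ such that

(i) $\mu(B_{s/2}(x))>0$ for each $x\in M$;

(ii) $a>b$, where
$$a:=\inf_{x\in\mathcal N_s(M)}\mu(B_r(x))\qquad\text{and}\qquad b:=\sup_{y\notin\mathcal N_{2s}(M)}\mu(B_r(y)).$$

The estimator discards observations with few neighbors and places a ball around each of the others. Let $d_i$ be the number of indices $j\le n$ with $j\ne i$ and $X_j\in B_r(X_i)$. Choose $\varepsilon$ with $6s<\varepsilon<\frac12\operatorname{reach}(M)$, and set
$$O_n^f:=\Big\{X_i:i\le n,\ \frac{d_i}{n-1}>\frac{a+b}2\Big\},\qquad\hat M_n:=\bigcup_{x\in O_n^f}B_\varepsilon(x).$$

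**Theorem 2.** *Let $M$ be compact with positive reach, and suppose the data are iid rationalizable for $M$. There are constants $C,\kappa>0$, independent of $n$, such that for each $n\ge2$, with probability at least $1-Ce^{-\kappa n}$, the set $\hat M_n$ deformation retracts to $M$. In particular, for each $\delta\in(0,1)$,*
$$H(\hat M_n)=H(M)$$
*with probability at least $1-\delta$ whenever $n>K:=\max\{1,\frac1\kappa\log\frac C\delta\}$.*

**Remark:** As $\delta\to0$, $K=O(\log\frac1\delta)$. Thus this contains Theorem 4 of Shannon (2024), which is stated with $K=O(\log\frac1\delta\,\log\log\frac1\delta)$. The smaller order is also mentioned in the appendix of that paper.

Again there is one probabilistic step, proved in the appendix.

**Lemma 5.** *Under the assumptions of Theorem 2, there are $C,\kappa>0$ such that for each $n\ge2$, with probability at least $1-Ce^{-\kappa n}$, the set $O_n^f$ is nonempty and $d_H(O_n^f,M)\le2s$.*

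*Proof of Theorem 2:* Since $2s<\varepsilon/3$, on the event in Lemma 5 we can apply Lemma 3 with $P=O_n^f$. If $n>K$, then $n\ge2$ and $Ce^{-\kappa n}<\delta$. $\square$

## 5 Applications

We illustrate the results with one of the examples in Shannon (2024).

**Example: Finite Games.** Let $M\subseteq\mathbf R^N$ be the set of pure strategy equilibria of a finite game, and suppose $M$ has $J\ge1$ elements. Then $M$ is compact and has empty interior. Its reach is half the least distance between distinct equilibria, and is infinite if $J=1$.

If the data are $\varepsilon$-iid rationalizable with $\varepsilon<\operatorname{reach}(M)$, Theorem 1 gives a strongly consistent estimator of the equilibrium set. If the data are iid rationalizable, Theorem 2 shows that $\hat M_n$ has exactly $J$ connected components, except with probability exponentially small in $n$. $\diamondsuit$

## 6 Appendix

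### 6.1 Proof of Lemma 4

Write $h:=\varepsilon_n$. With probability one every $X_i$ lies in $S$, which gives the second inclusion in (2).

For the first inclusion, use $c>\frac12c(\mu,S)$ to fix $\theta\in(0,1)$ with $q:=\delta_0\omega(\theta c)^N>2$. Let $n$ be large enough that $h<\min\{\varepsilon,\gamma\}$, and set $I_n:=\{x:d(x,M)\le\varepsilon-h\}$. Let $Y_n$ be a maximal subset of $I_n$ whose points are at mutual distance at least $(1-\theta)h$. The balls of radius $(1-\theta)h/2$ about these points are disjoint and lie in $S$, so $|Y_n|=O(h^{-N})=O(n)$.

For $y\in Y_n$, the whole ball $B_{\theta h}(y)$ lies in $S$. Thus
$$\mu(B_{\theta h}(y))\ge\delta_0\omega(\theta h)^N=q\,\frac{\log n}n.$$
The probability that one of these balls misses $\mathcal O_n$ is therefore at most $|Y_n|\,e^{-q\log n}=O(n^{1-q})$, which is summable. By the Borel–Cantelli lemma, with probability one they all meet $\mathcal O_n$ for all large $n$. By maximality, each point of $I_n$ is within $(1-\theta)h$ of $Y_n$, and hence within $h$ of $\mathcal O_n$. So $I_n\subseteq\hat S_{\varepsilon_n}$. $\square$

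### 6.2 Proof of Lemma 5

Let $\eta:=(a-b)/2>0$. Call $i$ *misclassified* if $X_i\in\mathcal N_s(M)$ and $X_i$ is discarded, or if $X_i\notin\mathcal N_{2s}(M)$ and $X_i$ is kept. Conditional on $X_i$, the ratio $d_i/(n-1)$ is an average of $n-1$ iid $\{0,1\}$-valued variables with mean $\mu(B_r(X_i))$. Misclassification requires a deviation of at least $\eta$ from this mean, in a direction determined by $X_i$. By Hoeffding's inequality, it has probability at most $e^{-2(n-1)\eta^2}$.

Cover $M$ by $k$ balls of radius $s/2$ with centers in $M$. By (i), the least of their $\mu$-measures is some $m>0$. Outside an event of probability at most
$$n\,e^{-2(n-1)\eta^2}+k\,e^{-mn},$$
no index is misclassified and each of the $k$ balls contains an observation. This bound is at most $Ce^{-\kappa n}$ for $\kappa:=\min\{\eta^2,m\}$ and some $C$ independent of $n$.

Outside that event, $O_n^f\subseteq\mathcal N_{2s}(M)$. The observations in the $k$ balls lie in $\mathcal N_s(M)$ and so are kept, which gives $M\subseteq\mathcal N_s(O_n^f)$. Thus $O_n^f$ is nonempty and $d_H(O_n^f,M)\le2s$. $\square$

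### 6.3 Lemma 1 without Brouwer's Theorem

The proofs above are complete. This subsection records that the fixed point can be replaced by a maximum, using a device also familiar from the theory of Chebyshev sets (see Vlasov 1973). Write $d(v):=d(v,M)$.

Suppose $0<d(v)<\operatorname{reach}(M)$, and let $u:=(v-\pi(v))/d(v)$. For small $t>0$, set $y_t:=\pi(v+tu)$ and $u_t:=(v-y_t)/\|v-y_t\|$. Continuity of $\pi$ gives $u_t\to u$ as $t\downarrow0$, so
$$d(v+tu)\ge(v+tu-y_t)\cdot u_t\ge d(v)+t\,u\cdot u_t=d(v)+t-o(t).\tag{3}$$

For $\theta\in(0,1)$, let $z_\theta$ maximize $d(v)-\theta\|v-x\|$ over the compact set $\{v:d(v)\le R\}$. Comparison with $v=x$ gives
$$d(z_\theta)\ge d(x)+\theta\|z_\theta-x\|>0.$$
If $d(z_\theta)<R$, then by (3) a small step from $z_\theta$ would raise the objective. Hence $d(z_\theta)=R$ and $\|z_\theta-x\|\le(R-d(x))/\theta$. Any limit point $z$ of $z_\theta$ as $\theta\uparrow1$ then satisfies
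$$R=d(z)\le\|z-\pi(x)\|\le\|z-x\|+\|x-\pi(x)\|\le R.$$
Equality holds throughout, which gives the three conclusions of Lemma 1. $\square$
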